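# Depth versus Aggregation in Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a Deep Homomorphism Network (DHN) aggregates over all matches of a conjunctive query. The query may be arbitrarily large, so locality gives no lower bound on the number of layers that a task requires. DHNs with max aggregation capture the unary negation fragment of first-order logic (UNFO), and DHNs with sum aggregation are far more expressive. We ask whether this extra power can ever save a layer on a UNFO property, and we prove that it cannot. Every UNFO property expressed by a DHN with ℓ layers and arbitrary aggregation is expressed by a max-DHN with ℓ layers. This follows from a preservation theorem over finite databases, which also characterizes the DHNs that are equivalent to a max-DHN. We deduce that the depth hierarchy of DHNs is strict even with unrestricted patterns, and that the least depth of any DHN equivalent to a given connected max-DHN is computable. The theorem can preserve pattern size in place of depth, but not both, and it fails when homomorphisms are replaced by embeddings.

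## 1 Introduction

Deep Homomorphism Networks, introduced by Maehara and NT [10], generalize Graph Neural Networks (GNNs) by passing messages along the matches of patterns. Ten Cate et al. [5] extended them to relational databases and related them to logic. They showed that max-DHNs express exactly the properties definable in UNFO [12]. Sum-DHNs can do much more, because they can compare counts. For instance, a single sum layer checks transitivity, which no number of max layers can do.

These results leave the number of layers unrestricted. For an ordinary GNN, that number is a radius, and lower bounds on it follow from locality. Locality also underlies the known semantic characterizations of max-GNNs [13, 14]. In a DHN, by contrast, one pattern can reach as far as desired, and a disconnected pattern sees the whole database. On databases of bounded degree, every connected DHN can in fact be flattened to one layer, as the proofs in [5] show. What then are the layers for, and can large patterns together with counting replace them?

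The closest results concern a single round of counting. Chen et al. [6] proved that finitely many homomorphism counts cannot detect an isolated vertex. This was used in [5] to separate DHNs from GNNs with homomorphism counts as initial features [1]. Ten Cate, Dalmau, Kolaitis, and Wu [4] proved that if a property closed under homomorphic equivalence is determined by finitely many homomorphism counts, then it is determined by finitely many homomorphism existence tests. From the second layer on, however, a DHN counts patterns weighted by arbitrary functions of earlier counts, so its output is no longer determined by finitely many homomorphism counts. We know of no earlier separation between ℓ and ℓ+1 layers with unrestricted patterns for any ℓ ≥ 2.

**Our contributions.** We prove that the number of layers needed for a UNFO property does not depend on the aggregation function. More generally, suppose that a DHN of depth ℓ is invariant under *foldings*, a class of maps that no max-DHN can detect. Then it is equivalent to a max-DHN of depth ℓ. We assume nothing about the functions in the network, the connectedness of its patterns, the degree of the input, or first-order definability. This extends the phenomenon found in [4] from one round of counting to every depth, and to a class of properties that allows nested negation.

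Depth lower bounds for arbitrary DHNs thus reduce to a question without counting. We obtain an ordinary max-GNN with ℓ+1 layers that no DHN with ℓ layers can simulate. We also show that the least depth of a DHN equivalent to a given connected max-DHN is computable, although even emptiness is undecidable for sum-DHNs [5].

Finally, we determine two limits of the theorem. Counting can be eliminated without enlarging the patterns, but not while also keeping the depth. And for the Deep Embedding Networks (DENs) of [5], counting can save any number of layers. Full proofs are in the appendix.

## 2 Preliminaries

**Databases.** Fix a finite schema whose relation symbols have positive arity. A *database* is a finite relational structure, and its elements are called *values*. We write $D^v$ for $D$ pointed at the *root* $v$. Connectedness and distance refer to the Gaifman graph. The *label* of $v$ is the set of symbols $R$ such that $R(v,\dots,v)$ is a fact. We write $D+E$ for disjoint union and $nD$ for $n$ disjoint copies. If $X$ and $Y$ are pointed databases whose roots have the same label, then $X\vee Y$ is their disjoint union with the roots identified.

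**Deep Homomorphism Networks.** A homomorphism query consists of a pointed *pattern* $F^z$, a transformation function $\mu_u$ for each value $u$ of $F$, and an aggregation function $\mathsf{agg}$. Given an embedding $\lambda$ of the values of $D$ into $\mathbb R^d$, its result at $v$ is

$$\mathsf{agg}\,\Big\{\!\!\Big\{\prod_{u\in F}\mu_u(\lambda(h(u)))\ \Big|\ h\in\mathsf{Hom}(F^z,D^v)\Big\}\!\!\Big\},$$

computed componentwise. A *layer* produces a new embedding by applying a combination function to the results of finitely many queries. A DHN is a nonempty sequence of layers followed by a classification function. All of these functions may be arbitrary. The *depth* of a DHN is its number of layers, and its *width* is the largest number of values in a pattern. It is *connected* if all its patterns are. It is a max-, sum-, or mean-DHN if it uses only that aggregation, with value 0 on the empty multiset.

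We depart from [5] in two conventions. First, as is usual for GNNs, the initial embedding of a value is the 0/1 vector of its label. In [5] it is empty, so a max-DHN there may need one extra layer to read labels. On loop-free graphs the conventions coincide. Second, we allow values that occur in no fact. Once the width is at least the maximal arity, our constructions create no such values from inputs without them.

**UNFO and HML.** Homomorphism modal logic (HML) is a normal form for unary UNFO formulas [5, 12]. Its formulas of *depth* 0 are the Boolean combinations of atoms $R(x,\dots,x)$. Those of depth at most $j+1$ are the Boolean combinations of formulas $\exists\bar y\,\psi(x,\bar y)$, where $\psi$ is a conjunction of relational atoms and unary formulas of depth at most $j$. The *width* is the largest number of variables $x,\bar y$ in such a subformula. A formula is *connected* if in each such subformula the relational atoms connect all of $x,\bar y$. The translations of [5] yield the following.

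**Lemma 1.** *For $\ell,k\ge1$, max-DHNs and HML formulas of depth at most $\ell$ and width at most $k$ express the same properties. These properties are also expressed by sum-DHNs and by mean-DHNs within the same bounds. All translations preserve connectedness.*

## 3 Eliminating Counting without Adding Layers

**Definition 2 (Folding).** A homomorphism $\pi\colon D'\to D$ is a *folding* if every value of $D'$ lies in the image of a *section*, that is, of a homomorphism $s\colon D\to D'$ with $\pi\circ s=\mathrm{id}$. A property $P$ of pointed databases is *folding-invariant* if $D'^v\in P\Leftrightarrow D^{\pi(v)}\in P$ for all such $\pi$ and $v$.

Every HML formula is folding-invariant, by induction on its depth: a match at $v$ is carried to $\pi(v)$ by $\pi$, and a match at $\pi(v)$ is carried back by a section through $v$. Hence so is every property that separates no two inputs on which all max-DHNs agree. Every property preserved under homomorphisms is folding-invariant as well, including every Datalog query.

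**Theorem 3.** *Let $P$ be a folding-invariant property expressed by a DHN of depth $\ell$ and width at most $k$, where $k\ge2$.*

1. *$P$ is expressed by a max-DHN of depth at most $\ell$.*
2. *$P$ is expressed by a max-DHN of width at most $k$ and depth at most $3k\ell+1$.*

*If the given DHN is connected, then so are these max-DHNs.*

The resulting networks only apply Boolean functions to 0/1 vectors, so they can be implemented with feed-forward ReLU networks. The theorem also holds over loop-free directed or undirected graphs, with the same proof. Together with Lemma 1, it answers our question.

**Corollary 4.**

1. *A DHN is equivalent to a UNFO formula if and only if it is folding-invariant.*
2. *The least depth at which a UNFO property can be expressed is the same for max-DHNs, sum-DHNs, mean-DHNs, and arbitrary DHNs. It is the least $\ell\ge1$ such that the property has an HML formula of depth at most $\ell$.*

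The proof follows the upgrading method of finite model theory, as used by Otto [11]: inputs that agree on a weak logic are modified until they agree on a strong one. Here the modification must match counts exactly, and it must not lose a single level of depth.

We first treat trees. On trees, HML of depth ℓ can define a version of the ℓ-nested simulation equivalence of Groote and Vaandrager [7]. We show that equivalent trees can be made indistinguishable to a given ℓ-layer DHN just by duplicating branches. For a small example, consider two roots whose children have out-degrees $0,4,5$ and $1,2,6$. They agree on the number of children, the sum of the degrees, and the sum of their squares, yet only one has a childless child. A convexity argument produces such coincidences for all layers at once.

Inclusion–exclusion then replaces an arbitrary database by a locally tree-like one. The remaining obstacle is the global counts seen by disconnected patterns. We cancel them using even and odd combinations of gadgets, in the spirit of Cai, Fürer, and Immerman [3].

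## 4 The Depth Hierarchy and Static Analysis

Over the graph schema $\{E\}$, let

$$\varphi_0(x)=\mathsf{true},\qquad \varphi_{i+1}(x)=\neg\exists y\,\big(E(x,y)\wedge\varphi_i(y)\big).$$

**Theorem 5.** *Let $\ell\ge1$.*

1. *The formula $\varphi_{\ell+1}$ is expressed by a max-GNN with $\ell+1$ layers. It is expressed by no DHN of depth $\ell$, even on directed forests.*
2. *On undirected graphs, some max-DHN of depth $\ell+1$, of width independent of $\ell$, is equivalent to no DHN of depth $\ell$.*

Corollary 4 also bears on static analysis. Given a network, one may ask whether a shallower one does the same job. The candidates have unbounded width and arbitrary functions, so they cannot be enumerated.

**Theorem 6.** *Given a connected HML formula, one can compute the least depth of an equivalent DHN.*

The translation from max-DHNs to HML is effective when their functions are given by rational ReLU networks [5]. Theorem 6 therefore applies to such connected max-DHNs too.

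## 5 Where Counting Does Help

Point 1 of Theorem 3 enlarges the patterns, and Point 2 adds layers. One of these costs is unavoidable. Moreover, the theorem has no analogue for DENs, which aggregate over embeddings in place of homomorphisms.

**Theorem 7.**

1. *For every $n\ge2$ there is a UNFO property, over $2n+1$ binary relation symbols, that is expressed by a sum-DHN of depth 2 and width 4, while every max-DHN of depth 2 that expresses it has width at least $n$.*
2. *For every $m$ there is a property that is expressed by some max-DEN and by a sum-DHN of depth 2, but by no max-DEN of depth $m$.*

Point 1 rests on the fact that a sum of $n$ bits differs from 1 exactly when a certain nonnegative quadratic polynomial is positive. Point 2 uses a linear order to encode the whole input in one number, and relies on unrestricted transformation and classification functions.

## 6 Conclusion and Limitations

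For UNFO properties, the depth of a DHN measures how deeply negation and conjunctive queries must be nested. Neither larger patterns nor stronger aggregation can go below that number. Sum aggregation can still express additional properties, and it can reduce pattern size at a fixed depth.

**Limitations.** Our results concern exact expressibility on all inputs. The lower bounds use large degrees, and we make no claims about approximation or training. We have not optimized the width in Point 1 of Theorem 3. We prove Theorem 6 only for connected formulas and leave the general case open.

## A Additional Material for Section 2

*Proof of Lemma 1.* The translation from max-DHNs to HML in [5] uses one level of quantifiers per layer, with the same patterns. Conversely, let layer $j$ evaluate all subformulas $\exists\bar y\,\psi$ of depth $j$. The pattern consists of the relational atoms of $\psi$, and 0/1 transformation functions test the unary conjuncts. Under max, sum, and mean alike, the result is positive exactly if the subformula holds. A one-value pattern copies earlier results, and the combination function evaluates the Boolean connectives. ∎

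Fix $k\ge2$. A *small pattern* is a connected database with at most $k$ values. We define the *counting type* $c_j(v)$ of a value $v$ of $D$. Let $c_0(v)$ be its label. Let $c_{j+1}(v)$ record, for every pointed small pattern $F^z$ and every assignment $\gamma$ of types to its values, the number of homomorphisms $h\colon F^z\to D^v$ with $c_j\circ h=\gamma$. Let $g_{j+1}(D)$ record the same numbers for unpointed small patterns.

Note that $c_{j+1}$ determines $c_j$, that $g_{j+1}$ determines $g_j$, and that $g_j(D+E)=g_j(D)+g_j(E)$. The type $c_j(v)$ is unchanged in any induced subdatabase containing all values within distance $jk$ of $v$.

**Lemma 8.** *The output at $D^v$ of a DHN of depth $\ell$ and width at most $k$ is determined by $c_\ell(v)$ and $g_\ell(D)$.*

*Proof.* Assume inductively that the embedding of each $u$ after $j$ layers is determined by $c_j(u)$ and, for $j>0$, by $g_j(D)$. The multiset aggregated by a query in layer $j+1$ is then determined by $g_j(D)$ and the numbers of matches with prescribed types $c_j$. Each such number is a product over the components of the pattern. The component of the root contributes an entry of $c_{j+1}(v)$, and the others contribute entries of $g_{j+1}(D)$. ∎

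## B Proofs for Section 3

### B.1 Trees and Nested Simulation

A *shape* is a connected database with domain $[n]$, where $2\le n\le k$, in which all labels are empty. Over undirected graphs we use only symmetric shapes.

A *tree* $T$ consists of a label and a finite multiset of branches. A *branch* is a triple $b=(F,p,(T_i)_{i\ne p})$, where $F$ is a shape, $p$ is a value of $F$, and $T_i$ is a tree for each other value $i$. We view $T$ as a pointed database. Its root has the given label. Each branch contributes a copy of $F$, called a *bag*, in which $p$ is the root of $T$ and each $i\neq p$ is the root of $T_i$. The *level* of a value is the number of bags on the way to it from the root, and the *height* of $T$ is the largest level.

A tree $T'$ is an *expansion* of $T$ if they have the same label and there is a surjection from the branches of $T'$ to those of $T$ with the following property: a branch and its image have the same $(F,p)$, and the subtrees of the branch are expansions of those of its image. This induces a level-preserving folding $T'\to T$, since a section is obtained by choosing preimages of branches from the root down. A tree is *reduced* if no value has two equal branches. Every tree is an expansion of a reduced tree, and there are finitely many reduced trees of each height.

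The *unravelling* $\mathrm{Unr}_h(D,v)$ has the label of $v$. For $h=0$ it has no branches. For $h>0$ it has the branch $(F,p,(\mathrm{Unr}_{h-1}(D,f(i)))_{i\neq p})$ for every shape $F$, every $p$, and every homomorphism $f\colon F\to D$ with $f(p)=v$. Its values are copies of values of $D$, which gives a label-preserving homomorphism to $D$.

We define preorders $\preceq_j$ on trees, writing $\simeq_j$ for the associated equivalences.

- $T\preceq_0T'$ if the labels are equal.
- $T\preceq_{j+1}T'$ if $T\simeq_jT'$ and every branch $b$ of $T$ has a branch $b'$ of $T'$ with $b\preceq_{j+1}b'$.

Here $b\preceq_jb'$ means that the branches have the same $(F,p)$ and that $T_i\preceq_jT_i'$ for all $i$.

**Lemma 9.** *The $\simeq_j$-class of a tree is unchanged by passing to an expansion, by replacing subtrees with $\simeq_j$-equivalent ones, and by gluing a $\simeq_j$-equivalent tree to its root. Truncation at a given level preserves $\simeq_j$.*

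*Proof.* Suppose that two trees have the same label and that each branch of either is $\preceq_j$ some branch of the other. Then they are $\simeq_j$-equivalent, by induction on $j$. The first sentence follows by induction on the height. Truncation preserves $\preceq_j$, by induction on $j$ and then on the height. ∎

### B.2 Colors of Trees

We now describe what $j$ layers can count in a tree. All vectors below are finitely supported and rational, and $e[a]$ is the unit vector with index $a$. Put $s_0(T)=0$ and $m_0(b)=0$. The *color* of $T$ is $\chi_j(T)=(\text{label of }T,\ s_j(T))$, where for $j\ge1$ we define, by recursion on the height,

$$s_j(T)=\sum_{b\text{ branch of }T}m_j(b),\qquad m_j(b)=e[F,p]\otimes\bigotimes_{i\ne p}m_j(T_i),$$

$$m_j(T)=e[\chi_{j-1}(T)]\otimes(1,s_j(T))^{\otimes k}.$$

Thus a linear function of $m_j(T)$ is a polynomial of degree at most $k$ in $s_j(T)$ whose coefficients depend arbitrarily on $\chi_{j-1}(T)$.

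There are linear maps $\rho_j$ with $\rho_jm_{j+1}(b)=m_j(b)$, and hence $\rho_js_{j+1}(T)=s_j(T)$. In particular, $\chi_{j+1}$ determines $\chi_j$. To see this, take $\rho_0=0$. For $j\geq1$, inductively $\chi_j(T)$ determines $m_j(T)$. So $m_j(b)$ is a function of $F$, $p$, and the colors $\chi_j(T_i)$, and the unit vector indexed by these data is a block of $m_{j+1}(b)$.

**Lemma 10.** *If $\chi_j(T)=\chi_j(T')$, then for every pointed database $C$ with the same root label, each value of $C$ has the same type $c_j$ in $C\vee T$ and in $C\vee T'$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Define the *address* of a value of $T$ as follows. The root has address $(\chi_{j-1}(T))$. For a value in the subtree $T_i$ of a branch $(F,p,(T_t)_{t\ne p})$, the address is the tuple $(\chi_{j-1}(T),F,p,(\chi_{j-1}(T_t))_{t\ne p},i)$ followed by its address in $T_i$.

**Claim 1.** *Values of $C\vee T$ or $C\vee T'$ with equal addresses have equal types $c_{j-1}$.*

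Given such a value $u$, consider the database formed by $C$ and the bags on the way to $u$, with their labels. It is determined by the address of $u$. The whole database is obtained from it by gluing one tree to the root and to each other value of these bags. At a proper ancestor of $u$, this tree is the ancestor's subtree minus one branch. Elsewhere it is a full subtree. Since $s_{j-1}$ is a sum over branches, the address determines the color $\chi_{j-1}$ of every glued tree. By the induction hypothesis, we can exchange these trees one at a time for others of the same color without changing $c_{j-1}(u)$.

**Claim 2.** *Let $G$ be a database with at most $k$ values, and let $\alpha$ assign addresses to them. The number $N(G,\alpha;T)$ of homomorphisms $G\to T$ that respect $\alpha$ is a linear function of $m_j(T)$.*

We use induction on the maximal length of the addresses. For empty $G$ the number is 1, which is such a function. Otherwise, let $W$ be the set of values assigned a root address. Every component $K$ of the Gaifman graph of $G$ minus $W$ must be mapped into a single branch, and different components are mapped independently. Hence

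$$N(G,\alpha;T)=\delta\cdot\prod_K\sum_b n_K(b),$$

where $\delta\in\{0,1\}$ depends on $T$ only through $\chi_{j-1}(T)$, and $n_K(b)$ counts the admissible maps of $K$ into $b$.

The addresses prescribe the pair $(F,p)$ of $b$ and the colors $\chi_{j-1}$ of its subtrees. They also prescribe the part $K_i$ of $K$ that goes into $T_i$, and which values go to the root of $T_i$. A fact that meets $K$ and lies within no single $K_i$ must map to a fact of the bag, and the addresses decide whether it does. Thus $n_K(b)$ is an indicator of the prescribed data times $\prod_iN(G[K_i],\alpha_i;T_i)$, with shorter addresses $\alpha_i$. By induction it is linear in $m_j(b)$. So each sum over $b$ is linear in $s_j(T)$. There are at most $k$ components, which proves the claim.

Finally, classify the homomorphisms from a small pattern to $C\vee T$ by their restriction to the values mapped into $C$ and by the addresses of the remaining images. By Claim 1 and the induction hypothesis, the class determines the types $c_{j-1}$ of all images, in the same way for $T$ and $T'$. A class is either empty for a reason independent of $T$, or has a size of the form $N(G,\alpha;T)$. Since $m_j(T)=m_j(T')$, Claim 2 completes the proof. ∎

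### B.3 Equalizing Colors

**Lemma 11.** *If $T\simeq_JT'$, then $T$ and $T'$ have expansions with the same color $\chi_J$.*

*Proof.* The case $J=0$ is trivial. For $J\geq1$, we show that in every finite set $\mathcal T$ of trees one can assign to each $T$ a finite nonempty set $\mathcal E(T)$ of expansions such that, for $T,T'\in\mathcal T$ and $1\le j\le J$:

- **(a)** if $T\simeq_jT'$, then $\chi_j(\mathcal E(T))=\chi_j(\mathcal E(T'))$;
- **(b)** if $T\preceq_jT'$, then $m_j(\mathcal E(T))\subseteq\operatorname{span}m_j(\mathcal E(T'))$.

The lemma follows from (a).

For a finite set $V$ of vectors, let $\operatorname{cone}V$ be the set of rational combinations of $V$ in which *all* coefficients are strictly positive, with $\operatorname{cone}\emptyset=\{0\}$. This set is open in $\operatorname{span}V$, and its formation commutes with linear maps. If $V\subseteq V'\subseteq\operatorname{span}V$, then $\operatorname{cone}V\subseteq\operatorname{cone}V'$: give the additional vectors small coefficients and compensate within $V$.

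We use induction on the maximal height in $\mathcal T$, so assume that $\mathcal E$ has been chosen for the set of immediate subtrees. For a branch $b$, let $\mathcal E(b)$ contain all branches obtained by replacing each subtree $T_i$ by a member of $\mathcal E(T_i)$. Put $V_j(b)=m_j(\mathcal E(b))$. By (a) and (b), $\simeq_j$-equivalent branches have the same set $V_j$, and $b\preceq_jb'$ implies $V_j(b)\subseteq\operatorname{span}V_j(b')$.

For $T\in\mathcal T$, let $V_j(T)$ be the union of the sets $V_j(b)$ over all its branches. Let $M_j(T)$ be the union over the $\preceq_j$-maximal branches only, and put $L_j(T)=\operatorname{span}M_j(T)$. Then:

1. For $j\ge1$ we have $M_j(T)\subseteq V_j(T)\subseteq L_j(T)$. Hence $\operatorname{cone}M_j(T)\subseteq\operatorname{cone}V_j(T)$.
2. For $j\ge1$, the set $M_j(T)$ depends only on the $\simeq_j$-class of $T$, because equivalent trees have the same maximal branches up to $\simeq_j$. Moreover, $T\preceq_jT'$ implies $L_j(T)\subseteq L_j(T')$.
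3. For $0\le j<J$ we have $\rho_jM_{j+1}(T)=V_j(T)$. Indeed, each branch is $\preceq_{j+1}$ a maximal branch, and is therefore $\simeq_j$-equivalent to it.

We next choose finite nonempty sets $Y_j(T)\subseteq\operatorname{cone}V_j(T)$, starting with $Y_0(T)=\{0\}$. For $y\in Y_j(T)$, Point 3 shows that

$$O_y=\operatorname{cone}M_{j+1}(T)\cap\rho_j^{-1}(y)$$

is nonempty. It is open in the affine space $L_{j+1}(T)\cap\rho_j^{-1}(y)$, so a polynomial that vanishes on $O_y$ vanishes on that space. We can therefore pick finitely many $z\in O_y$ whose vectors $(1,z)^{\otimes k}$ span those of all points of the affine space. Let $Y_{j+1}(T)$ consist of the points picked for all $y$. It lies in $\operatorname{cone}V_{j+1}(T)$ by Point 1, and $\rho_jY_{j+1}(T)=Y_j(T)$. By Point 2 and induction on $j$, we can make the same choices for $\simeq_{j+1}$-equivalent trees.

Write each $y\in Y_J(T)$ as $\sum w(b,b')\,m_J(b')$ with positive rational weights, where $b$ ranges over all branches of $T$ and $b'$ over $\mathcal E(b)$. Let $N$ be a common denominator of all weights, for all $T$ and $y$. The tree with the label of $T$ and $Nw(b,b')$ copies of each $b'$ is an expansion of $T$. Let $\mathcal E(T)$ consist of these trees. Then $s_j(\mathcal E(T))=N\cdot Y_j(T)$ for all $j$, which gives (a).

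For (b), let $T\preceq_{j+1}T'$ and $z\in Y_{j+1}(T)$, and put $y=\rho_jz$. As $T\simeq_jT'$, we have $y\in Y_j(T')$. By Point 2, $z\in L_{j+1}(T')\cap\rho_j^{-1}(y)$. So $(1,z)^{\otimes k}$ is a linear combination of vectors $(1,z')^{\otimes k}$ with $z'\in Y_{j+1}(T')$ and $\rho_jz'=y$. The same relation holds after multiplying $z$ and all $z'$ by $N$. The corresponding expansions all have the same color $\chi_j$, so their vectors $m_{j+1}$ satisfy it too. ∎

### B.4 Absorption

For the rest of Appendix B, fix $P$, $\ell$, and $k$ as in Theorem 3, and put $r=k\ell$. We write $P(D,v)$ for the truth value of $P$. Say that $B$ *absorbs* $E$, written $E\sqsubseteq B$, if

$$P(D+B+E,v)=P(D+B,v)\quad\text{for all pointed databases }D^v.$$

**Lemma 12.** *The relation $\sqsubseteq$ is a preorder, and $E_1+E_2$ is a least upper bound of $E_1$ and $E_2$. We have $E\sqsubseteq B$ if there is a folding between $E$ and $B$ in either direction, and also if $g_\ell(E)=g_\ell(B)$.*

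*Proof.* A repeated summand can be folded away, so $B\sqsubseteq B$ and $E_i\sqsubseteq E_1+E_2$. If $B$ absorbs $E_1$ and $E_2$, then they can be removed one after the other. If $E\sqsubseteq B\sqsubseteq C$, then in the presence of $C$ we can add $B$, remove $E$, and remove $B$ again. Under either of the last two hypotheses, $P(D+B+E,v)=P(D+B+B,v)$, by invariance or by Lemma 8. ∎

A pointed database $X$ *starts with* a tree $T$ of height at most $r$ if $T$ is an induced subdatabase with the same root, and no fact of $X$ outside $T$ contains a value of $T$ of level less than $r$.

**Lemma 13.** *Let $X$ and $Y$ start with $\simeq_j$-equivalent trees, where $j\le\ell$. Then there are foldings $X'\to X$ and $Y'\to Y$, each mapping the root and no other value to the root, such that for every pointed $C$ with the same root label, each value of $C$ has the same type $c_j$ in $C\vee X'$ and in $C\vee Y'$.*

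*Proof.* Let $X$ start with $T$. Obtain $X'$ by replacing $T$ with its expansion from Lemma 11. For each fact outside $T$, include all facts obtained by replacing its values in $T$ with preimages. Every section of the expansion extends by the identity to a section $X\to X'$, so $X'\to X$ is a folding. Moreover, $X'$ starts with the expansion. Define $Y'$ in the same way. Values of $X'$ and $Y'$ outside the expansions have distance more than $r\geq jk$ from the root, so they do not affect $c_j$ on $C$. Now apply Lemma 10. ∎

The next lemma gains a level: it assumes only $\simeq_{\ell-1}$, although the network has $\ell$ layers.

**Lemma 14.** *If $X$ and $Y$ start with $\simeq_{\ell-1}$-equivalent trees, then $X\sqsubseteq X\vee Y$.*

*Proof.* Take $X'$ and $Y'$ from Lemma 13 with $j=\ell-1$. For $0\le i\le k+1$, let $D_i$ consist of $k+2-i$ copies of $X'$ and $i$ copies of $Y'$, glued at their roots. Then $D_0$ folds onto $X$, and every other $D_i$ folds onto $X\vee Y$.

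Passing from $D_i$ to $D_{i+1}$ exchanges one copy, and by Lemma 13 it preserves $c_{\ell-1}$ on all the other copies. By symmetry between copies, the type $c_{\ell-1}$ of a given value of $X'$ or $Y'$ is therefore the same in every copy and every $D_i$.

Consider an entry of $g_\ell(D_i)$, and group the homomorphisms it counts by the set $W$ mapped to the root. The components $K$ of the pattern minus $W$ are mapped independently, each into one copy. So the entry is a sum of terms

$$\prod_K\big((k+2-i)\,n_K+i\,n_K'\big)$$

with $n_K$ and $n_K'$ independent of $i$. This is a polynomial in $i$ of degree at most $k$, so its $(k+1)$-st finite difference vanishes. Hence the databases

$$D_{\rm even}=\sum_{i\text{ even}}\binom{k+1}{i}D_i\qquad\text{and}\qquad D_{\rm odd}=\sum_{i\text{ odd}}\binom{k+1}{i}D_i$$

have the same $g_\ell$. Lemma 12 gives $X\sqsubseteq D_0\sqsubseteq D_{\rm even}\sqsubseteq D_{\rm odd}\sqsubseteq X\vee Y$. ∎

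### B.5 Locally Tree-Like Databases

A *presentation* is a finite bipartite multigraph of value nodes and bag nodes. Each value node carries a label. Each bag node carries a database with some domain $[n]$ and empty labels, and has exactly $n$ edges, numbered $1,\dots,n$. A presentation is *small* if all bag nodes carry shapes. It is *sparse* if its girth exceeds $10r$, where parallel edges count as a cycle. We identify a sparse presentation with the database obtained by placing the facts of each bag node on its neighbors and giving each value its label.

An *$n$-fold cover* has $n$ copies of each node and a perfect matching above each edge. Every finite multigraph has a finite cover of arbitrarily large girth. This is a standard consequence of the residual finiteness of free groups. By taking disjoint copies, we can give two such covers the same $n$.

For a database $A$, let $G(A)$ be the following presentation. Its value nodes are the values of $A$, with their labels. For every shape $F$ and every homomorphism $f\colon F\to A$, it has *two* bag nodes that carry $F$ and whose $i$-th edge leads to $f(i)$.

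**Lemma 15.** *Every database $A$ has a sparse small presentation $\tilde A$ such that:*

1. *$\tilde A$ covers a presentation obtained from $G(A)$ by duplicating some bag nodes;*
2. *$P(\tilde A,v)=P(A,\pi(v))$ for every value $v$, where $\pi$ is the covering map.*

*Proof.* Let $\mathcal S$ be the family of sets $S$ with $2\le|S|\le k$ that induce a connected subdatabase $A[S]$. By downward induction, choose integers $\mu_S$ with

$$\sum_{S\in\mathcal S,\ S\supseteq S_0}\mu_S=1\qquad\text{for all }S_0\in\mathcal S.$$

Obtain $G_1$ from $G(A)$ by adding one bag node for all of $A$ and $\max(-\mu_S,0)$ bag nodes for each $A[S]$. Obtain $G_2$ from $G(A)$ by adding $\max(\mu_S,0)$ bag nodes for each $A[S]$. These bag nodes carry the respective database with labels removed and are attached by the inclusion map. Let $A_1,A_2$ be sparse $n$-fold covers of $G_1,G_2$, and put $\tilde A=A_2$.

The map $\pi\colon A_1\to A$ is a folding, since every value lies in a copy of the bag for all of $A$. By Lemma 8, it remains to show that $A_1$ and $A_2$ have the same $g_\ell$, and the same $c_\ell$ above each value of $A$. Both follow, by induction on the index of the types, from the next claim.

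**Claim.** *Let $F^z$ be a small pattern, $\gamma\colon F\to A$ a homomorphism, and $v$ a value of $A_i$ above $\gamma(z)$. The number of homomorphisms $h\colon F^z\to A_i^v$ with $\pi h=\gamma$ is independent of $i$ and $v$. The same holds for injective homomorphisms.*

We use induction on $|F|$, the case $|F|=1$ being trivial. The two counts differ by a sum of injective counts for proper quotients of $F$, so it suffices to treat either one. If the Gaifman graph of $F$ has a cut vertex, split $F$ there into two smaller connected patterns. By induction, the homomorphism count is the product of their counts.

Otherwise, consider an injective $h$. It maps each Gaifman edge into a unique bag. It maps all edges of a simple cycle into the same bag, as the presentation has no cycle of length at most $2k$. Any two edges of $F$ lie on a common simple cycle, so $h$ maps all of $F$ into a unique bag at $v$.

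The bags above $G(A)$ contribute equally in $A_1$ and $A_2$. The added bags contribute nothing unless $\gamma$ is injective. In that case its image $S_0$ belongs to $\mathcal S$. The bag for $A$ then contributes 1, and a bag for $A[S]$ contributes 1 if $S\supseteq S_0$ and 0 otherwise. The totals agree by the choice of the $\mu_S$. ∎

We use three consequences of Point 1.

- **(U1)** At a value $v$ of $\tilde A$, each triple $(F,f,p)$ with $f(p)=\pi(v)$ is represented by at least two bags. So it is still represented after one bag at $v$ is left out.
- **(U2)** Consequently, for $h\le2r$, the nodes within $2h$ edges of $v$ form a tree that is an expansion of $\mathrm{Unr}_h(A,\pi(v))$, compatibly with the maps to $A$. For $h=r$, the database $\tilde A^v$ starts with this tree.
- **(U3)** Every homomorphism from a tree to $A$ lifts along $\pi$ to $\tilde A$, one bag at a time.

### B.6 From Local to Global

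For a value $v$ of a database $D$, let $\theta(v)$ be the $\simeq_{\ell-1}$-class of $\mathrm{Unr}_r(D,v)$. Copies of $v$ in $\tilde D$ or in unravellings of $D$ inherit this class. Write $A\trianglelefteq B$ if for every value $a$ of $A$ there is a $\theta$-preserving homomorphism from $\mathrm{Unr}_{2r}(A,a)$ to $B$.

**Lemma 16.** *If $A\trianglelefteq B$, then $\tilde A\sqsubseteq\tilde B$.*

*Proof.* We first reproduce each neighborhood of $\tilde A$ inside a database absorbed by $\tilde B$. We then assemble $\tilde A$ from these neighborhoods.

*Step 1.* Let $w$ be a value of $\tilde A$, and let $U$ be the tree around $w$ given by (U2) for $h=2r$. By the hypothesis, (U2), and (U3), there is a $\theta$-preserving homomorphism $f\colon U\to\tilde B$. In particular, $f$ preserves labels. To every value $u$ of $U$, glue a fresh copy of $\tilde B$ at $f(u)$. The result is a sparse small presentation. It folds onto $\tilde B$, with the copies as sections.

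Now remove the copies at the values of level at most $r$, one at a time. We show that each removal is an instance of Lemma 14. Write the current database as $X\vee Y$, pointed at $u$, where $Y$ is the copy to be removed. By (U2), $Y$ starts with a tree in the class $\theta(f(u))=\theta(u)$. Let $T$ be the tree with which $X$ starts. We claim that if $u'\in U$ has level $r-i$ in $T$, then the subtree of $T$ at $u'$ is $\simeq_{\ell-1}$-equivalent to $\mathrm{Unr}_i(A,\pi(u'))$.

This is clear for $i=0$. For $i>0$, the value $u'$ has level less than $2r$ in $U$, so all its bags in $\tilde A$ belong to $U$. By (U1), induction, and Lemma 9, the branches at $u'$ whose bags belong to $U$ form a tree equivalent to $\mathrm{Unr}_i(A,\pi(u'))$. If a copy of $\tilde B$ is still glued to $u'$, it adds an expansion of $\mathrm{Unr}_i(B,\pi f(u'))$. That tree lies in the same class, by truncation and because $f$ preserves $\theta$. Lemma 9 now gives the claim.

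Taking $i=r$, we see that $T$ is in the class $\theta(u)$, so Lemma 14 applies. After all removals we have a sparse small presentation $E_w\sqsubseteq\tilde B$. In it, every node within $2r$ edges of $w$ has exactly the edges it has in $\tilde A$.

*Step 2.* We rematch colored half-edges, as in the colored configuration model [2]. For a node $x$ of a presentation, let $\kappa_0(x)$ be its label or shape. Let $\kappa_{i+1}(x)$ consist of $\kappa_i(x)$ and the multiset of pairs formed by the number of an edge at $x$ and $\kappa_i$ of its other end. These data are preserved by covers. In a sparse small presentation, $\kappa_{2r}(v)$ determines the tree with which the database starts at $v$, and hence $c_\ell(v)$.

By Step 1, the node $w$ and its adjacent bag nodes have the same $\kappa_{2r}$ in $E_w$ as in $\tilde A$. Let $H$ be a disjoint union of sufficiently many copies of all the $E_w$. Then $H\sqsubseteq\tilde B$, and there is an injection $\iota$ from the nodes of $\tilde A$ to those of $H$ that preserves $\kappa_{2r}$.

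Cut every edge into two halves. The *kind* of either half consists of the number of the edge and $\kappa_{2r-1}$ of its value end and of its bag end. The number of halves of each kind at a node is determined by $\kappa_{2r}$. In $H$, each kind occurs equally often at value nodes and at bag nodes. The same holds in $\tilde A$, hence in the image of $\iota$, and hence outside that image.

We can therefore delete the image of $\iota$ and join the remaining halves by kind, obtaining a small presentation $H'$. By induction on $i\le2r$, every remaining node has the same $\kappa_i$ in $H'$ as in $H$. Let $H''$ be a sparse $n$-fold cover of $H'$. Then $n\tilde A+H''$ and $nH$ are sparse and have the same multiset of values of $\kappa_{2r}$. So they have the same $g_\ell$, and Lemma 12 gives

$$\tilde A\sqsubseteq n\tilde A+H''\sqsubseteq nH\sqsubseteq\tilde B.\qquad∎$$

**Lemma 17.** *If $\mathrm{Unr}_r(A,a)\simeq_\ell\mathrm{Unr}_r(B,b)$ and $A\trianglelefteq B\trianglelefteq A$, then $P(A,a)=P(B,b)$. If the DHN is connected, the first condition suffices.*

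*Proof.* Choose values $\tilde a$ and $\tilde b$ above $a$ and $b$. By Lemmas 15 and 16 and invariance,

$$P(A,a)=P(\tilde A+\tilde A,\tilde a)=P(\tilde A+\tilde A+\tilde B,\tilde a)=P(\tilde A+\tilde B,\tilde a).$$

Symmetrically, $P(B,b)=P(\tilde A+\tilde B,\tilde b)$. For a connected DHN, Lemma 16 is not needed, since other summands do not affect the output.

By (U2), Lemma 13 applies to $\tilde A^{\tilde a}$ and $\tilde B^{\tilde b}$ with $j=\ell$. Taking $C$ to be a single value, we obtain $X'$ and $Y'$ whose roots have the same type $c_\ell$. By Lemma 8, $P$ agrees on these two roots in $X'+Y'$. This database folds onto $\tilde A+\tilde B$, sending the roots to $\tilde a$ and $\tilde b$. ∎

### B.7 Proof of Theorem 3

It remains to express the conditions of Lemma 17 in HML. For a tree $T$ of height at most $h$, we define connected formulas $\sigma_{j,h,T}(x)$ and $\varepsilon_{j,h,T}(x)$ that hold at $D^v$ exactly if $T\preceq_j\mathrm{Unr}_h(D,v)$ and $T\simeq_j\mathrm{Unr}_h(D,v)$, respectively. For $j=0$, both describe the label of $T$. For $j\ge1$, let

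$$\sigma_{j,h,T}(x)=\varepsilon_{j-1,h,T}(x)\wedge\bigwedge_{(F,p,(T_i))}\exists(y_i)_{i\ne p}\Big(F(\bar y)\wedge\bigwedge_{i\ne p}\sigma_{j,h-1,T_i}(y_i)\Big),$$

$$\varepsilon_{j,h,T}(x)=\bigwedge_{S\preceq_jT}\sigma_{j,h,S}(x)\wedge\bigwedge_{S\not\preceq_jT}\neg\sigma_{j,h,S}(x).$$

In the first line, the outer conjunction ranges over the branches of $T$, and $F(\bar y)$ is the conjunction of the facts of $F$ with $y_p=x$. In the second line, $S$ ranges over the reduced trees of height at most $h$.

As written, these formulas have width at most $k$ and depth at most $h$. Alternatively, we can pull out all the existential quantifiers that arise from the recursion on $\sigma_j$. This turns $\sigma_{j,h,T}$ into a single connected conjunctive query over formulas $\varepsilon_{j-1}$. So both formulas are also equivalent to formulas of depth at most $j$.

Next, let $S$ be a tree of height at most $2r$ whose values are annotated with $\theta$-classes. Let $\tau_S(x)$ say that some homomorphism from $S$ maps the root to $x$ and respects the annotation. It is defined by the same recursion as $\sigma$, using a formula $\varepsilon_{\ell-1,r,T}$ at each value. Up to repeated conjuncts, there are finitely many such formulas. The formula $\exists y\,\tau_S(y)$ can be written with depth at most $\ell$, and also with width at most $k$ and depth at most $3r+1$.

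Each annotated unravelling of $A$ maps to $A$, and likewise for $B$. So if $A$ and $B$ agree on all formulas $\exists y\,\tau_S(y)$, then $A\trianglelefteq B\trianglelefteq A$. By Lemma 17, $P$ is therefore a Boolean combination of the finitely many formulas $\varepsilon_{\ell,r,T}(x)$ and $\exists y\,\tau_S(y)$. For a connected DHN, the former suffice. Lemma 1, applied to the two ways of writing these formulas, gives Points 1 and 2. ∎

## C Proofs for Section 4

**Lemma 18.** *Let $\varphi$ be a connected HML formula on which two trees $T\simeq_\ell T'$ disagree. Then every DHN of depth $\ell$ disagrees with $\varphi$ on some disjoint union of an expansion of $T$ and an expansion of $T'$.*

*Proof.* Choose $k$ at least as large as the width of the DHN and the sizes of the shapes in $T$ and $T'$. The relation $\simeq_\ell$ does not depend on this choice. By Lemmas 11 and 10, there are expansions whose roots have the same type $c_\ell$. By Lemma 8, the DHN treats the two roots alike in the disjoint union. But $\varphi$ still separates them, being connected and folding-invariant. ∎

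*Proof of Theorem 5.* A max-GNN computes $\varphi_{i+1}$ as one minus the maximum of $\varphi_i$ over the successors.

For the lower bound, use the shape $\{E(1,2)\}$ with $p=1$. Let $T_1^+$ be a single vertex and $T_1^-$ a vertex with one child. Let $T_{i+1}^+$ have the single subtree $T_i^-$, and let $T_{i+1}^-$ have the two subtrees $T_i^-$ and $T_i^+$. By induction, $\varphi_i$ holds at the root of $T_i^+$ and fails at the root of $T_i^-$.

We have $T_1^+\preceq_1T_1^-$. If $T_i^+\preceq_iT_i^-$, then each branch of $T_{i+1}^+$ or $T_{i+1}^-$ is $\preceq_i$ a branch of the other. Hence $T_{i+1}^+\simeq_iT_{i+1}^-$, and so also $T_{i+1}^+\preceq_{i+1}T_{i+1}^-$. Thus $T_{\ell+1}^+\simeq_\ell T_{\ell+1}^-$, and Lemma 18 proves Point 1.

For Point 2, take a connected undirected graph $F$ on at least three vertices with two properties. It is *rigid*, meaning that its only endomorphism is the identity. And any two of its edges are linked by a sequence of triangles in which consecutive triangles share an edge. Almost all graphs are rigid [9, Chapter 4]. The second property holds whenever any four vertices have a common neighbor, which is also true of almost all graphs.

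In the trees above, replace each edge by a bag of shape $F$, with the parent at vertex 1 and the child at vertex 2. Every triangle lies in one bag, so every homomorphism from $F$ to such a tree maps into one bag. By rigidity it is the canonical map onto that bag. Hence the conjunctive query of $F$, with free variables for 1 and 2, defines the original edge relation. Substituting it for $E$ in $\varphi_{\ell+1}$ gives a connected formula of depth $\ell+1$ and width $|F|$, to which the same argument applies. ∎

*Proof of Theorem 6.* Let $\varphi$ be connected, of depth at most $h\geq1$ and width at most $k\ge2$. Put $r=hk$.

A value of level at most $r-ik$ in $\mathrm{Unr}_r(D,v)$ agrees with its original in $D$ on all connected formulas of depth at most $i$ and width at most $k$. This follows by induction on $i$. A match in the unravelling projects to $D$. Conversely, a match in $D$ with at least two variables gives a branch, whose shape is the pattern with its labels removed. In particular, $D\models\varphi(v)$ exactly if $\varphi$ holds at the root of $\mathrm{Unr}_r(D,v)$.

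By Lemma 18, if a DHN of depth $\ell$ expresses $\varphi$, then the truth of $\varphi$ at $D^v$ depends only on the $\simeq_\ell$-class of $\mathrm{Unr}_r(D,v)$. Conversely, in that case $\varphi$ is equivalent to a disjunction of formulas $\varepsilon_{\ell,r,T}$, and hence to a DHN of depth $\ell$.

So depth $\ell$ suffices exactly if there is no reduced tree $T$ of height at most $r$ for which both $\varepsilon_{\ell,r,T}\wedge\varphi$ and $\varepsilon_{\ell,r,T}\wedge\neg\varphi$ have finite models. Finite satisfiability of UNFO is decidable [12], so we can test this for $\ell=1,\dots,h$. ∎

## D Proofs for Section 5

### D.1 Point 1 of Theorem 7

Use binary symbols $E,R_1,\dots,R_n,S_1,\dots,S_n$. Call a value $u$ *full* if it has an $S_j$-successor for every $j$, and let $f(u)\in\{0,1\}$ indicate this. A *selection* at $v$ is a tuple $(u_1,\dots,u_n)$ with $R_i(v,u_i)$ for all $i$. Let $P_n$ hold at $x$ if some $E$-successor of $x$ has a selection with $\sum_if(u_i)\ne1$. This property has an HML formula of depth 2.

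**The sum-DHN.** The first layer computes $f$ and the number $d_i(v)$ of $R_i$-successors of each value $v$. For bits $f_i$, we have $(\sum_if_i-1)^2=1-\sum_if_i+2\sum_{i<j}f_if_j$. Summing this over all selections at $v$ gives

$$\prod_td_t(v)\;-\;\sum_i\sum_{R_i(v,u)}f(u)\prod_{t\ne i}d_t(v)\;+\;2\sum_{i<j}\ \sum_{R_i(v,u),\,R_j(v,u')}f(u)f(u')\prod_{t\ne i,j}d_t(v).$$

The sum of this expression over the $E$-successors $v$ of $x$ is a linear combination of sum queries with at most the four values $x,v,u,u'$. It is positive exactly if $P_n$ holds.

**The lower bound.** Let $M$ be the following tree. Its root has one $E$-child, which has $R_i$-children $u_{i,j}$ for all $i,j\in[n]$. Each $u_{i,j}$ has one $S_t$-child for every $t\ne j$. Let $q_i\colon M\to M_i$ be the quotient that merges $u_{i,1},\dots,u_{i,n}$ into one value, which is then full. Call the merged value and its children *special*.

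Put $A=M_1\vee\dots\vee M_n$ and $B=A\vee M$. Then $P_n$ fails at the root of $A$ and holds at the root of $B$. Each $q_i$ extends to a retraction $B\to A$. So every value of $A$ satisfies the same formulas of depth 1 in $A$ and in $B$.

Every subdatabase of $B$ with fewer than $n$ values has a homomorphism to $M$ that is the identity on $M$ and sends each non-special value $q_i(u)$ to $u$. Indeed, for each $i$ choose $j$ such that no $S_j$-child of the merged value of $M_i$ is present. Send the merged value to $u_{i,j}$ and its children accordingly. Together with the retractions, this shows that $u$ and $q_i(u)$ agree on all formulas of depth 1 and width less than $n$, whenever $q_i(u)$ is not special.

Now consider a match, at the root of $B$, of a formula $\exists\bar y\,\psi$ of depth 2 and width less than $n$. For some $i$, it avoids all the values $u_{i,j}$ of $M$ and their children. The retraction given by $q_i$ therefore turns it into a match in $A$. Conversely, every match in $A$ is a match in $B$. So the two roots agree on all formulas of depth at most 2 and width less than $n$, and Lemma 1 finishes the proof. ∎

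### D.2 Point 2 of Theorem 7

Over the schema $\{E,<\}$, let $Q_n$ say that $<$ is a strict linear order on all values and that $\varphi_n$ holds at the root. The order axioms are universal, so $Q_n$ is expressed by a max-DEN [5, Theorem 12].

One sum layer can check the order axioms, because by inclusion–exclusion the number of violations of each is a linear combination of homomorphism counts. The same layer computes the number $s$ of values and the rank $\rho(v)\in\{0,\dots,s-1\}$ of each value. A second layer computes

$$\sum_{E(u,w)}2^{s\rho(u)}\cdot2^{\rho(w)},$$

whose binary expansion is the adjacency matrix of $E$. From this number, $s$, and the rank of the root, a classification function can decide $Q_n$.

By the translation in [5], a max-DEN of depth $m$ is equivalent to a first-order formula with $m$ nested blocks of quantifiers. It is therefore computed by polynomial-size Boolean circuits with unbounded fan-in, of a depth $d$ that depends only on $m$. By Håstad's hierarchy theorem [8], there is a family of polynomial-size alternating AND/OR formulas of some constant depth $d'$ that has no polynomial-size circuits of depth $d$.

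Up to negating inputs and output, these are NOR formulas with all inputs at depth $d'$. View such a formula as a directed tree, give each false input an outgoing edge to a spare vertex, and order all values in a fixed way. Then $Q_{d'+1}$ evaluates the formula at the root. Hence no max-DEN of depth $m$ expresses $Q_{d'+1}$. ∎
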